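# Monotone Exploration for Bandit Optimization: Tight Regret When No Decision May Be Worse Than the Last

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit optimization, a learner repeatedly picks a decision and sees a noisy value of an unknown reward. On a live system, one would like every decision to be at least as good as the one before. Known methods guarantee this for an average over random decisions, or compare each decision with a fixed baseline. We ask whether a learner whose actual decisions never get worse can still find the optimum, and at what cost.

Our method takes the suggestions of an unconstrained oracle and reaches each one along an almost level path, using a single direction that is known to improve the reward. Conversely, we show that $n$ monotone decisions with rewards in a range of length $\ell$ reveal only $O((n\ell^2)^{1/3})$ nats. For linear bandits in dimension $d$, these results give minimax regret $\tilde\Theta(d^{5/4}\sqrt T)$ when the horizon is known and $\tilde\Theta(d^{3/2}\sqrt T)$ when it is not. The unconstrained rate is $\tilde\Theta(d\sqrt T)$ in both cases. For smooth, strongly concave rewards the rate is $\tilde\Theta(d^{3/2}\sqrt T)$. Without strong concavity we obtain the exponent $4/5$, which is optimal in dimension one.

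## 1 Introduction

Many systems are tuned while they run. An operator changes the parameters of a controller or a production process, observes a noisy measure of performance, and tries again. Bandit algorithms do this with little total loss, but their performance oscillates: a good setting is often followed by a much worse one, tried for the information it gives.

A long-standing remedy is to require *monotonic improvement*, so that nothing the learner deploys is worse than what it replaces (Kakade and Langford, 2002). This conflicts with exploration. A decision is informative when its reward is uncertain, and that same uncertainty makes it hard to certify as an improvement. We determine the cost of this conflict for linear and smooth concave bandits.

**Related work** Conservative and safe policy iteration (Kakade and Langford, 2002; Pirotta et al., 2013) and safe policy gradients (Papini et al., 2022) improve the value of a stochastic policy at every update. Exploration comes from randomness inside the policy, and the sampled actions are unconstrained. Convergence is local or depends on coverage assumptions, and Papini et al. explicitly set efficient exploration aside. Monotone learning in the sense of Bousquet et al. (2022) concerns expected risk on passively collected data.

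Conservative bandits compare the learner with a fixed baseline, either cumulatively (Wu et al., 2016) or in every round (Khezeli and Bitar, 2020; Moradipari et al., 2020; Li et al., 2023). The best such methods keep the unconstrained leading term. Uniform last-iterate guarantees (Liu et al., 2024) bound the suboptimality by a decreasing envelope. Under all of these guarantees, performance may still oscillate. Chen (2021) and Salem et al. (2022) require the *decisions* to move monotonically in a known order, whereas our order is defined by the unknown reward.

Our starting point is GoOSE (Turchetta, Berkenkamp and Krause, 2019), which builds on SafeOpt (Sui et al., 2015). GoOSE lets an unconstrained oracle suggest decisions from an optimistic set. From a safe seed, it learns only what is needed to certify each suggestion, and its analysis does not depend on the order of exploration. It assumes a fixed safety constraint. To our knowledge, the minimax regret under a threshold that rises with every decision has not been studied.

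**Contribution** We carry goal-oriented certification over to this rising threshold. The resulting procedure, RATCHET, answers the queries of any oracle while every evaluated decision is at least as good as the last. We also bound the information that any monotone learner can collect. For a fixed seed and large $T$, we obtain the following rates, up to logarithmic factors.

| Rewards | Unconstrained | Monotone (upper and lower bound) |
|---|---|---|
| Linear, known horizon | $d\sqrt T$ | $d^{5/4}\sqrt T$ |
| Linear, unknown horizon | $d\sqrt T$ | $d^{3/2}\sqrt T$ |
| Smooth and strongly concave | $d\sqrt T$ | $d^{3/2}\sqrt T$ |
| Smooth and concave, $d=1$ | $\sqrt T$ | $T^{4/5}$ |

For the unconstrained rates, see Dani et al. (2008), Abbasi-Yadkori et al. (2011), Agarwal et al. (2010, 2011) and Shamir (2013).

## 2 Problem Statement and Background

The learner faces an unknown function $f$ on a known convex set $\mathcal D\subseteq\mathbb R^d$. The first decision $x_1$ is a given incumbent. In round $t$, the learner picks $x_t\in\mathcal D$ and observes $y_t=f(x_t)+\xi_t$, where $\xi_t$ is conditionally 1-sub-Gaussian. The *gap* of a decision is $\Delta(x)=\max_{\mathcal D}f-f(x)$, and the regret is $R_T=\sum_{t\le T}\Delta(x_t)$. A run is *monotone* if

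$$f(x_1)\le f(x_2)\le f(x_3)\le\cdots .$$

This condition applies to the realized decisions, so a bad decision cannot be averaged away by randomization.

Our upper bounds hold with probability $1-\delta$. For lower bounds, we say that a possibly randomized algorithm *achieves* a regret bound if, for every $f$ in the class and standard Gaussian noise, its run is monotone and satisfies the bound with probability at least $3/4$. The symbols $c,C,d_0$ denote positive absolute constants, and $\tilde O$ hides polynomials in $\log(dT/(\eta\delta))$, with $\eta$ defined next.

**Seed** Some prior knowledge is necessary. If $f(x_1)=1/2$, then $f$ and $1-f$ produce the same observations until the first move that changes the reward. That move is a descent for one of them. A learner that is monotone for both with probability $1-\delta$ therefore changes its reward with probability at most $2\delta$.

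We assume that one improvement on the incumbent is known, with margin $\eta\in(0,1]$. Conservative linear bandits supply such a seed: a baseline with known positive reward is better than a scaled-down copy of itself.

**Measurements** To *measure* a decision with accuracy $\rho$, we repeat it and average the observations. The $j$-th measurement uses $\lceil 2\rho^{-2}\log(8j^2/\delta)\rceil$ rounds. With probability at least $1-\delta/2$, every measurement has error at most its $\rho$ (Lemma 1). We then call the measurements *accurate*. Hats denote measured values.

**Previous exploration schemes** With a fixed threshold, a certified decision stays certified, and a poor estimate only slows the learner down. Here, every gain permanently removes decisions from use. A learner that moves to its best estimate may have no room left for further experiments. It must therefore certify that each step goes up while keeping the rise small.

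## 3 Goal-oriented Monotone Exploration (RATCHET)

As in GoOSE, an oracle decides what to learn, and a separate procedure decides how to learn it without violating the constraint. In this section $f$ is affine.

**Ramps** A *ramp* over a convex set $Z$ is a known affine map $X:Z\times[0,1]\to\mathcal D$. On a ramp, the reward has the form

$$F(z,\alpha):=f(X(z,\alpha))=\varphi(z)+G\alpha,$$

where the affine function $\varphi$ and the slope $G$ are unknown. We call $\alpha$ the *height*. The seed will provide ramps with $G>0$, together with a known bound $\omega\ge\max_Z\varphi-\min_Z\varphi$.

**Optimistic oracle** The set $Z$ contains the decisions that may still be optimal. The oracle suggests $z_1,\dots,z_m\in Z$, possibly adaptively, and expects estimates of $\varphi(z_i)$. It ignores monotonicity.

**Certified steps** We could jump from one suggestion to the next and add enough height to cover the worst case. That costs a rise of order $\omega$ per suggestion. Instead, we take a tiny step towards the suggestion, with just enough height to make it an ascent, and then repeatedly double the displacement.

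Since $F$ is affine, doubling an ascent gives another ascent. At each doubling, we lower the height to cancel the part of the new rise that the measurements already certify. The distance covered then grows exponentially, while the rise grows only linearly.

**Algorithm 1 (RATCHET).** Inputs: a ramp, the bound $\omega$, an oracle, and an integer $J\ge1$. All measurements have accuracy $\rho=2^{-J}\omega$.

1. Receive $z_1$. Measure $(z_1,0)$ and then $p=(z_1,1/2)$.
2. Set $\hat G=2(\hat F(z_1,1/2)-\hat F(z_1,0))$ and $G^\pm=\hat G\pm4\rho$. Answer $\hat\varphi_1=\hat F(z_1,0)$.
3. For $i=2,\dots,m$:
   - Receive $z_i$ and replace $p$ by the output $(z_i,\alpha)$ of Algorithm 2.
   - Answer $\hat\varphi_i=\hat F(p)-\hat G\alpha$.

**Algorithm 2 (Level path).** Inputs: a measured point $p=(z,\alpha)$ and a target $z'$.

1. Measure $p_0=p+(2^{-J}(z'-z),\ \rho/G^-)$.
2. For $j=0,\dots,J-1$:
   - Set $l_j=\max\{0,\ \hat F(p_j)-\hat F(p)-2\rho\}$.
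   - Measure $p_{j+1}=2p_j-p-(0,\ l_j/G^+)$.
3. Return $p_J$.

**Theorem 1.** *Suppose that $G\ge2\omega+40mJ\rho$ and that the measurements are accurate. For any oracle, RATCHET stays on the ramp, is monotone, and makes at most $m(J+1)$ measurements. Every answer satisfies $|\hat\varphi_i-\varphi(z_i)|\le5\rho$, and each call of Algorithm 2 raises the reward by at most $20J\rho$.*

After the first two measurements, $m$ answers thus take $n\approx m/\rho^2$ rounds and a rise of $\ell\approx m\rho$, ignoring logarithms. This gives $m\approx(n\ell^2)^{1/3}$. No monotone method can extract much more, whatever the class of rewards.

**Theorem 2.** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussians, independent of random elements $(W,U)$. Let $y_t=\zeta_t+\xi_t$, where $\zeta_t$ is a function of $(W,U,y_1,\dots,y_{t-1})$. If $\zeta_1\le\dots\le\zeta_n$ always lie in a fixed interval of length $\ell$, then*

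$$I(W;y_1,\dots,y_n\mid U)\le C(n\ell^2)^{1/3}.$$

Here $W$ stands for the unknown reward and $U$ for what the learner already knows. Without monotonicity, the information can be of order $n\ell^2$ when $\ell\le1$.

**Choice of oracle** We use phased elimination (see Lattimore and Szepesvári, 2020) with a volumetric spanner (Hazan and Karnin, 2016). This oracle needs only $O(d)$ suggestions per phase. Set

$$m=2(d+1),\qquad J=\lceil\log_2(40\sqrt m)\rceil,\qquad \kappa=2+J\sqrt m .$$

**Corollary 1.** *Let $Z\subset\mathbb R^d$ be compact and convex, and suppose that $\omega\le1$, $G\ge\kappa\omega$, and the measurements are accurate. In $\tilde O(d^2/\omega^2)$ monotone rounds on the ramp, we can find a compact convex set $Z'\subseteq Z$ that contains the maximizers of $\varphi$ and on which $\varphi\ge\max_Z\varphi-\omega/2$.*

## 4 Applications

### 4.1 Linear bandits

Let $\mathcal D$ be compact and convex, and let $f:\mathcal D\to[0,1]$ be affine. The seed is a decision $x^+$ with $f(x^+)\ge f(x_1)+\eta$.

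**Algorithm** Let $Z_0=\mathcal D$ and $\epsilon_k=2^{-k}$. Phase $k$ obtains $Z_{k+1}$ from $Z_k$ by Corollary 1, with $\omega=s\epsilon_k$ and the ramp

$$X(z,\alpha)=(\nu-\alpha w)\,x_1+(1-s-\nu+\alpha w)\,a+s\,z. \tag{1}$$

Increasing the height moves weight from the incumbent to a better decision $a$. Let $K$ be the least positive integer with $2^K\ge32\kappa K/\eta$.

1. Measure $x_1$ with accuracy $\eta/20$.
2. Run the *warm-up* phases $k=0,\dots,K-1$ with
$$a=x^+,\quad s=2^{k-K-1},\quad w=\tfrac1{8K},\quad \nu=\tfrac34-2kw.$$
3. Pick $z\in Z_K$ and measure $x'=(x_1+3z)/4$ with accuracy $\eta/20$. Set $\hat\Delta=\hat f(x')-\hat f(x_1)$.
4. Run the *main* phases $k\ge K$ with any $a\in Z_k$ and
$$w=w_k=\kappa\epsilon_k/\hat\Delta,\quad \nu=3w_k,\quad s=1-3w_k.$$

If $T$ is known, we stop exploring at the first $k\ge K$ with $\epsilon_k\le d^{5/4}/\sqrt T$. From then on we play a fixed point of $Z_k$.

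**Theorem 3.** *With probability at least $1-\delta$, the run is monotone and:*

*(a) if $T$ is known, $R_T=\tilde O(d^{5/4}\sqrt T+d^3/\eta^2)$;*

*(b) otherwise, $R_T=\tilde O(d^{3/2}\sqrt T+d^3/\eta^2)$ simultaneously for all $T$.*

The exponents have a simple origin. At accuracy $\epsilon$, the oracle needs about $d$ values, each to within $\epsilon/\sqrt d$. These take $d^2/\epsilon^2$ rounds and a rise of $\sqrt d\,\epsilon$. The learner must hold that much reward in reserve, so the phase costs $d^{5/2}/\epsilon$. With a known horizon, it can eventually give up the reserve and pay $\epsilon$ per round. Otherwise it keeps paying $\sqrt d\,\epsilon$.

Both costs are unavoidable.

**Theorem 4.** *Let $d\ge d_0$, $\eta=1/2$ and $\mathcal D=[0,1]\times B^{d-1}$, where $B^{d-1}$ is the Euclidean unit ball. There are an incumbent and a seed for which the following hold.*

*(a) If $T\ge d^{5/2}$, no algorithm achieves $R_T\le c\,d^{5/4}\sqrt T$.*

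*(b) If $T\ge d^3$, no algorithm achieves $R_t\le c\,(d/\log d)^{3/2}\sqrt t$ simultaneously for all $t\in[T/d,T]$.*

For constant $\eta$, the bounds match up to logarithms once $T\ge d^{7/2}$ in (a) and $T\ge d^3$ in (b). In particular, not knowing the horizon costs a polynomial factor in $d$.

### 4.2 Smooth concave bandits

Let $\mathcal D=\mathbb R^d$, and let $f$ be concave with a 1-Lipschitz gradient. Assume that $\{x:f(x)\ge f(x_1)\}$ has diameter at most 1. The seed is a unit vector $u$ with $\langle\nabla f(x_1),u\rangle\ge\eta$.

**Algorithm** The oracle is now gradient ascent with finite differences along a random basis. We place its probes along the current ascent direction, which serves as a local ramp. Each gradient estimate supplies the next seed.

Stage $k\ge1$ starts from $(x,u,g,\Gamma)$ satisfying

$$\langle\nabla f(x),u\rangle\ge g,\qquad \|\nabla f(x)\|\le\Gamma. \tag{2}$$

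The first stage uses $(x_1,u,\eta,1)$. With $\beta=\sqrt{2\log(16dk^2/\delta)}$, set

$$\tau=\frac{g^2}{200\beta\Gamma d},\qquad w=\frac{\tau g\sqrt d}{10\beta\Gamma},\qquad \rho=\frac{gw}{200\sqrt d}.$$

1. Draw a uniformly random orthonormal basis $e_1,\dots,e_d$.
2. Put $p_i=x+2i\tau u$ and $q_i=x+(2i-1)\tau u+we_i$. Measure $p_0,q_1,p_1,\dots,q_d,p_d$, in this order, with accuracy $\rho$.
3. Set $v=\sum_iv_ie_i$, where $v_i=\big(\hat f(q_i)-\tfrac12\hat f(p_{i-1})-\tfrac12\hat f(p_i)\big)/w$.
4. Start the next stage from $\big(x+\tfrac g{50}u,\ v/\|v\|,\ \tfrac23\|v\|,\ \tfrac43\|v\|\big)$.

**Theorem 5.** *With probability at least $1-\delta$, the run is monotone and, for all $T$,*

$$R_T=\tilde O\big(d^{3/5}T^{4/5}+d^3/\eta^8\big).$$

*If $f$ is $\mu$-strongly concave, the same run satisfies $R_T=\tilde O\big((d/\mu)^{3/2}\sqrt T+d^3/\eta^8\big)$.*

**Theorem 6.** *Let $\eta=1/100$, and let $T$ be known.*

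*(a) For $\mu=1/4$, $d\ge d_0$ and $T\ge d^3$, no algorithm achieves $R_T\le c\,d^{3/2}\sqrt T$.*

*(b) Without strong concavity, no algorithm achieves $R_T\le c\,T^{4/5}$ for $d=1$.*

## 5 Conclusion

One known improvement is enough for a learner to approach the optimum without ever making a worse decision. The learner pays for information with reward that it has held in reserve, and Theorem 2 limits how much information that reserve can buy. Unlike a fixed baseline, this requirement changes the leading term of the regret.

We do not claim that the additive seed terms are optimal, and we have not addressed computation. For smooth concave rewards without strong concavity, our lower bound covers only dimension one.

## A Definitions

We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. If an instruction of our algorithms is undefined or infeasible, the learner repeats its last decision forever. This does not happen on the high-probability events considered below.

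We use two published facts.

**Fact 1** (Ball, 1997, Lemma 2.2). If $e$ is uniform on the unit sphere of $\mathbb R^n$ and $v$ is a unit vector, then $\Pr(\langle e,v\rangle\ge s)\le e^{-ns^2/2}$ for $0\le s<1$.

**Fact 2** (van der Vaart and Wellner, 1996, Theorem 2.7.5). For every probability measure $Q$, the nondecreasing functions from $\mathbb R$ to $[0,1]$ have an $\varepsilon$-cover in $L_2(Q)$ of log-cardinality at most $C/\varepsilon$.

## B Preliminary lemmas

**Lemma 1.** *All measurements are accurate with probability at least $1-\delta/2$.*

*Proof.* Given the past, the $j$-th measurement fails with probability at most $\delta/(4j^2)$, by the sub-Gaussian tail bound. Sum over $j$. ∎

The next proof is the determinant exchange argument of Bhaskara et al. (2023).

**Lemma 2.** *Let $Z\subset\mathbb R^d$ be nonempty and compact, and let $m=2(d+1)$. There are $z_1,\dots,z_m\in Z$ and affine functions $\lambda_i$ such that, for all $z\in Z$ and all affine $\varphi$,*

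$$\varphi(z)=\sum_i\lambda_i(z)\varphi(z_i),\qquad \sum_i|\lambda_i(z)|\le\sqrt m .$$

*Proof.* Write $\bar z=(z,1)$ and work in the span of these vectors. Choose the $z_i$ to maximize $\det V$, where $V=\sum_i\bar z_i\bar z_i^\top$. Put $\lambda_i(z)=\bar z_i^\top V^{-1}\bar z$. Then $\bar z=\sum_i\lambda_i(z)\bar z_i$, which gives the identity. Also, $\|\lambda(z)\|_2^2=\bar z^\top V^{-1}\bar z$.

Since $\sum_i\lambda_i(z_i)\le d+1$, some $i$ has $\lambda_i(z_i)\le1/2$. Replacing this $z_i$ by $z$ multiplies the determinant by

$$(1-\lambda_i(z_i))(1+\|\lambda(z)\|_2^2)+\lambda_i(z)^2 .$$

This factor is at most 1, so $\|\lambda(z)\|_2\le1$. Cauchy–Schwarz completes the proof. ∎

**Lemma 3.** *Let $\theta\in\mathbb R^n\setminus\{0\}$ have a rotation-invariant law, and let $z$ be a function of a random element $H$ with $\|z\|\le1$. If $\langle\theta,z\rangle\ge\|\theta\|/2$ with probability at least $1/2$, then $I(\theta;H)\ge n/16-\log2$.*

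*Proof.* Under the product of the marginals, the event has probability at most $e^{-n/8}$ by Fact 1. Apply data processing to its indicator, and use the bound $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ for the binary relative entropy. ∎

## C Monotonicity

Throughout this section, the measurements are accurate.

**Proof of Theorem 1.** We have $|\hat G-G|\le4\rho$, so

$$G-8\rho\le G^-\le G\le G^+\le G+8\rho.$$

Since $G\ge40J\rho$, it follows that $1\le G/G^-\le2$ and $1-1/J\le G/G^+\le1$. The first move of Algorithm 1 gains $G/2>0$.

Extend $F$ affinely to $Z\times\mathbb R$. In a call of Algorithm 2, let $h_j=F(p_j)-F(p)$. Then

$$h_0=2^{-J}(\varphi(z')-\varphi(z))+\rho G/G^-\in[0,3\rho].$$

If $h_j\ge0$, accuracy gives $h_j-4\rho\le l_j\le h_j$. Because $h_{j+1}=2h_j-l_jG/G^+$, we obtain

$$h_j\le h_{j+1}\le(1+1/J)h_j+4\rho.$$

Thus no step decreases the reward. By induction, $h_j\le(1+1/J)^j(3+4j)\rho\le20J\rho$ for $j\le J$.

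We check within the same induction that each new point lies on the ramp before it is measured. The first component of $p_j$ is $z+2^{j-J}(z'-z)\in Z$, which equals $z'$ when $j=J$. Any new point $(\tilde z,\alpha)$ satisfies

$$G(\alpha-\tfrac12)=\big[F(\tilde z,\alpha)-F(z_1,\tfrac12)\big]-\big[\varphi(\tilde z)-\varphi(z_1)\big]\in[-\omega,\ \omega+20mJ\rho].$$

This interval lies in $[-G/2,G/2]$, so $\alpha\in[0,1]$.

The error of an answer is at most $\rho+4\rho\alpha\le5\rho$. The number of measurements is $2+(m-1)(J+1)\le m(J+1)$. ∎

**Proof of Corollary 1.** Suggest the points of Lemma 2. Our choice of $J$ gives $\omega/(80\sqrt m)\le\rho\le\omega/(40\sqrt m)$. Hence $2\omega+40mJ\rho\le\kappa\omega$, and Theorem 1 applies.

The affine function $\hat\varphi=\sum_i\lambda_i\hat\varphi_i$ has error at most $5\rho\sqrt m\le\omega/8$ on $Z$. The set

$$Z'=\{z\in Z:\hat\varphi(z)\ge\max\nolimits_Z\hat\varphi-\omega/4\}$$

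therefore has the stated properties. There are at most $m(J+1)$ measurements, each of $\tilde O(m/\omega^2)$ rounds. ∎

**Lemma 4.** *The algorithm of Section 4.1 is monotone. Each $Z_k$ contains the maximizers of $f$, and $\Delta\le\epsilon_k$ on $Z_k$. Every decision in main phase $k$ has gap at most $8\kappa\epsilon_k$.*

*Proof.* The claims about $Z_0$ hold because $f$ takes values in $[0,1]$. On the ramp (1), $\varphi$ equals $sf$ plus a constant, and $G=w(f(a)-f(x_1))$. The ramp lies in $\mathcal D$ if $s>0$ and $0\le w\le\nu\le1-s$. If also $G\ge\kappa\omega$, Corollary 1 gives monotonicity within the phase and the claims about $Z_{k+1}$. We verify these conditions and the transitions between phases. Write $\Delta_1=\Delta(x_1)\ge\eta$.

*Warm-up.* Here $s\le1/4$, the weight on $x_1$ stays in $[1/2,3/4]$, and $\omega=2^{-K-1}$. The choice of $K$ gives $G\ge w\eta\ge\kappa\omega$. A decision with weight $\nu'$ on $x_1$ has gap

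$$\nu'\big(f(x^+)-f(x_1)\big)+(1-s)\Delta(x^+)+s\Delta(z).$$

Between consecutive phases, the first term drops by at least $w\eta\ge\omega$. The second does not increase, and the third stays in $[0,\omega]$. The transition is therefore monotone. The same argument covers the move from $x_1$, which corresponds to $\nu'=1$ and $s=0$. All warm-up gaps are at least $\Delta_1/2$.

*Estimating $\Delta_1$.* Since $\kappa\ge16$, we have $\epsilon_K\le\Delta_1/512$. Thus

$$\Delta_1/4\le\Delta(x')\le\Delta_1/4+\epsilon_K\le\Delta_1/2,$$

and the move to $x'$ is monotone. The estimate $\hat\Delta$ is within $\Delta_1/10$ of $\Delta_1-\Delta(x')$. Hence $\Delta_1/2\le\hat\Delta\le\Delta_1-\epsilon_K$.

*Main phases.* We have $w_k\le2\kappa\epsilon_K/\eta\le1/16$, so the ramp lies in $\mathcal D$ and $s\ge1/2$. Moreover,

$$G\ge w_k(\Delta_1-\epsilon_k)\ge w_k\hat\Delta=\kappa\epsilon_k\ge\kappa\omega.$$

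Every decision mixes $x_1$, with weight in $[2w_k,3w_k]$, with points of $Z_k$. Since $\epsilon_k\le w_k\Delta_1$, its gap lies in $[2w_k\Delta_1,4w_k\Delta_1]$. These intervals are ordered because $w_{k+1}=w_k/2$, and the first lies below $\Delta_1/4\le\Delta(x')$. Also, $4w_k\Delta_1\le8\kappa\epsilon_k$.

Finally, replacing phase $k$ by a fixed point of $Z_k$ gives a gap of at most $\epsilon_k\le4w_k\Delta_1$. That move is monotone too. ∎

**Lemma 5.** *Outside an event of probability at most $\delta/2$, every stage of the algorithm in Section 4.2 satisfies (2), is monotone, gains at least $g^2/100$, and lasts $\tilde O(d^3\Gamma^4/g^8)$ rounds.*

*Proof.* Condition (2) holds initially, because $x_1$ is within distance 1 of a maximizer. Suppose that it holds at stage $k$. In particular, $g\le\Gamma$.

The midpoints $\bar p_i=x+(2i-1)\tau u$ are fixed before the basis is drawn. By Fact 1, with probability at least $1-\delta/(4k^2)$, the inequality $|\langle b,e_i\rangle|\le\beta\|b\|/\sqrt d$ holds for every $i$ and for both $b=\nabla f(\bar p_i)$ and $b=\nabla f(\bar p_i)-\nabla f(x)$. These failure probabilities sum to at most $\delta/2$.

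Let $x'=x+gu/50$. Since $2d\tau\le g/(100\beta)$, the segment $[x,x']$ contains all the $p_i$ and $\bar p_i$. On this segment, the slope along $u$ is at least $g/2$ and the gradient norm is at most $2\Gamma$. Hence $f(\bar p_i)-f(p_{i-1})$ and $f(p_i)-f(\bar p_i)$ are both at least $g\tau/2$. Using $w\le\tau\sqrt d/10$, we also have

$$|f(q_i)-f(\bar p_i)|\le\frac{2\Gamma\beta w}{\sqrt d}+\frac{w^2}2=\frac{g\tau}5+\frac{w^2}2\le\frac{g\tau}2 .$$

Therefore $f(p_{i-1})\le f(q_i)\le f(p_i)\le f(x')$, and $f(x')-f(x)\ge g^2/100$.

Smoothness and accuracy give

$$|v_i-\langle\nabla f(\bar p_i),e_i\rangle|\le\frac{2\rho}w+\frac w2+\frac{\tau^2}{2w}\le\Big(\frac1{100}+\frac1{4000}+\frac1{40}\Big)\frac g{\sqrt d}.$$

In addition, $|\langle\nabla f(\bar p_i)-\nabla f(x),e_i\rangle|\le2d\tau\beta/\sqrt d\le g/(100\sqrt d)$. It follows that $\|v-\nabla f(x)\|\le0.05g$. Thus $\|v\|\ge0.95g$ and

$$\|v-\nabla f(x')\|\le0.07g\le\|v\|/3,$$

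which proves (2) for the next stage.

The stage makes $2d+1$ measurements with $\rho=g^4/(4\cdot10^5\beta^2\Gamma^2d)$. This gives its length. ∎

## D Regret

Only measurements and stages with index at most $T$ can begin by round $T$. All the logarithmic factors below are therefore covered by $\tilde O$.

**Proof of Theorem 3.** Lemmas 1 and 4 give monotonicity. By the minimality of $K$, we have $2^K=\tilde O(\sqrt d/\eta)$. Steps 1–3 thus take $\tilde O(Kd^24^K)=\tilde O(d^3/\eta^2)$ rounds, each with gap at most 1.

Main phase $k$ lasts $\tilde O(d^2/\epsilon_k^2)$ rounds, with gaps at most $8\kappa\epsilon_k$. For any $\epsilon>0$, the main phases with $\epsilon_k>\epsilon$ therefore cost $\tilde O(d^{5/2}/\epsilon)$ in total.

For (a), take $\epsilon=d^{5/4}/\sqrt T$. The remaining rounds have gap at most $\epsilon$. For (b), take $\epsilon=d/\sqrt T$. The remaining rounds have gap at most $8\kappa\epsilon=\tilde O(d^{3/2}/\sqrt T)$. ∎

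**Proof of Theorem 5.** Lemmas 1 and 5 give monotonicity, so all gaps are at most $\Delta(x_1)\le1/2$. The first stage costs $\tilde O(d^3/\eta^8)$. In later stages, $\Gamma=2g$ and $g\ge\|\nabla f(x)\|/2$.

Consider the later stages that start with gap in $(\epsilon,2\epsilon]$, and let $\chi$ be a lower bound on the gradient norm at their starting points. Each gains at least $\chi^2/400$, so there are at most $800\epsilon/\chi^2$ of them. Each lasts $\tilde O(d^3/\chi^4)$ rounds. Their total regret is $\tilde O(d^3\epsilon^2/\chi^6)$.

Concavity and the diameter bound allow $\chi=\epsilon$. Strong concavity allows $\chi=\sqrt{2\mu\epsilon}$. Summing over $\epsilon=\epsilon_0,2\epsilon_0,\dots$ bounds the regret of the later stages by

$$\epsilon_0T+\tilde O(d^3/\epsilon_0^4)\qquad\text{and}\qquad \epsilon_0T+\tilde O\big(d^3/(\mu^3\epsilon_0)\big),$$

respectively. Take $\epsilon_0=(d^3/T)^{1/5}$ in the first bound and $\epsilon_0=\sqrt{d^3/(\mu^3T)}$ in the second. ∎

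## E Lower bounds

We bound mutual information by a covering argument in the manner of Yang and Barron (1999). The cube root has the same source as the $n^{1/3}$ regret of online isotonic regression (Kotłowski et al., 2016). The means depend on earlier noise, which we handle with exponential martingales.

**Proof of Theorem 2.** Fix $r>0$. Apply Fact 2 to the uniform measure on $n$ points. It gives a set $\mathcal C\subset\mathbb R^n$ with $\log|\mathcal C|\le C\ell\sqrt n/r$ such that every admissible sequence $\zeta$ is within Euclidean distance $r$ of $\mathcal C$.

For $b\in\mathcal C$, let $q_b$ be the density of $N(b,I)$, and let $q$ be the average of these densities. Let $p$ be the density of $y$ given $(W,U)$. Define

$$M_b=\sum_t\Big[(\zeta_t-b_t)\xi_t-\tfrac12(\zeta_t-b_t)^2\Big].$$

Because $\zeta_t$ is determined before $\xi_t$ is drawn, $\mathbb Ee^{M_b}=1$ for each fixed $b$. Direct calculation gives $\log(p/q_b)=M_b+\|\zeta-b\|^2$. Choosing the $b$ nearest to $\zeta$, we get the pointwise bound

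$$\log(p/q)\le\log|\mathcal C|+r^2+\log\sum_{b\in\mathcal C}e^{M_b}.$$

Conditional mutual information is at most $\mathbb E\log(p/q)$ for any fixed density $q$. By Jensen's inequality,

$$I(W;y\mid U)\le2\log|\mathcal C|+r^2.$$

Take $r=(n\ell^2)^{1/6}$. ∎

For linear rewards, write $x=(\alpha,z)\in[0,1]\times B^{d-1}$ and set

$$f_\theta(\alpha,z)=\tfrac14+\tfrac\alpha2+\langle\theta,z\rangle,\qquad x_1=(0,0),\qquad x^+=(1,0).$$

This instance is admissible with $\eta=1/2$ whenever $\|\theta\|\le1/4$. Its maximum is $3/4+\|\theta\|$.

**Lemma 6.** *Let $d\ge d_0$, $1\le t_0\le T$ and $t_j=2^jt_0$. Let $b$ be a positive nonincreasing function with $\gamma:=4b(T)\le1/8$. Suppose that for every $\|\theta\|\le1/4$, with probability at least $3/4$, an algorithm is monotone and has $\Delta(x_t)\le b(t)$ for all $t_0\le t\le T$. Then*

$$d\le C\Big[\frac{t_0\gamma^2}d+\sum_{j:\,t_j<T}\big(t_j\,b(t_j)^2\big)^{1/3}\Big].$$

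*Proof.* Draw $\theta\sim N(0,\gamma^2I/(d-1))$. For $d\ge d_0$, we have $\gamma/2\le\|\theta\|\le2\gamma$ with probability at least $0.9$. Let $E$ be the event that this holds and the algorithm meets its guarantee. Then $\Pr(E)\ge1/2$. On $E$, the last gap is at most $\gamma/4\le\|\theta\|/2$, so $\langle\theta,z_T\rangle\ge\|\theta\|/2$.

Define a second interaction with the same $\theta$, the same noise, and the same internal randomness $U$. Its first $t_0$ rounds are unchanged. In the window $t_j<t\le\min\{t_{j+1},T\}$, we clip the rewards to

$$\big[\tfrac34-b(t_j),\ \tfrac34+2\gamma\big],$$

an interval of length at most $9b(t_j)$. The mean of the observation is the running maximum of the clipped rewards within the window. On $E$, neither operation changes anything, so the two interactions coincide by induction on $t$. By Lemma 3, the second interaction has

$$I(\theta;y_1,\dots,y_T\mid U)\ge(d-1)/16-\log2 .$$

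We now bound this quantity from above by the chain rule. During the first $t_0$ rounds, the posterior of $\theta$ is Gaussian with covariance $\Sigma_t\preceq\gamma^2I/(d-1)$. Each such round contributes

$$\tfrac12\,\mathbb E\log(1+z_t^\top\Sigma_tz_t)\le\frac{\gamma^2}{2(d-1)}.$$

For window $j$, apply Theorem 2 with $W=\theta$, conditioning on $U$ and all earlier observations. The window has at most $t_j$ rounds, so it contributes at most $C(t_jb(t_j)^2)^{1/3}$. ∎

**Proof of Theorem 4.** In a monotone run the gaps are nonnegative and nonincreasing, so $\Delta(x_t)\le R_t/t$. We apply Lemma 6 with $c\le1/32$, which ensures $\gamma\le1/8$ in both parts.

(a) Suppose that an algorithm achieves $R=cd^{5/4}\sqrt T$. Take $b(t)=R/t$ and $t_0=\lceil T/\sqrt d\rceil$. The first term in Lemma 6 is at most $32c^2d$. The sum is geometric and at most $5(R^2/t_0)^{1/3}\le5c^{2/3}d$. For small $c$, this is a contradiction.

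(b) Let $A=c(d/\log d)^{3/2}$. Take $b(t)=A/\sqrt t$ and $t_0=\lceil T/d\rceil$. The first term is again at most $32c^2d$. The sum has at most $\lceil\log_2d\rceil$ terms, each equal to $c^{2/3}d/\log d$. For small $c$, this is a contradiction. ∎

**Proof of Theorem 6(a).** Draw $\theta$ uniformly from the unit sphere, and let $\psi_\theta(x)=\langle\theta,x\rangle(1-\|x\|^2)_+^2$. This function is continuously differentiable. At radius $s<1$, its Hessian has norm at most $12s(1-s^2)+8s^3\le8$. With $a=1/32$ and $r\le1/4$, the function

$$f_\theta(x)=-\|x\|^2/4+ar^2\psi_\theta(x/r)$$

is therefore $1/4$-strongly concave with a 1-Lipschitz gradient. Fix an incumbent of norm $1/2$ and the seed $u=-2x_1$. The slope along $u$ is $1/4$, and the superlevel set lies in the ball of radius $1/2$. The instance is admissible.

We have $\max f_\theta\ge f_\theta(ar\theta)\ge a^2r^2/2$. A decision $x$ with gap at most $a^2r^2/4$ thus satisfies

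$$ar\langle\theta,x\rangle\ge a^2r^2/4+\|x\|^2/4\ge ar\|x\|/2.$$

Suppose that an algorithm achieves $R_T\le a^2r^2T/4$. Then, with probability at least $3/4$, its run is monotone and $\langle\theta,x_T/\|x_T\|\rangle\ge1/2$.

Realize the noise with two independent Gaussian sequences: $\xi_t$ when $\|x_t\|<r$, and $\xi'_t$ otherwise. Let $U$ consist of the internal randomness and all the $\xi'_t$.

In a second interaction, let $\zeta_t$ be the running maximum of the rewards clipped to $[-r^2,r^2]$, and put $y_t=\zeta_t+\xi_t$. Give the learner $y_t$ if $\|x_t\|<r$, and $-\|x_t\|^2/4+\xi'_t$ otherwise. Since $|f_\theta|\le r^2$ inside the ball of radius $r$, the two interactions coincide on monotone runs.

In the second interaction, $x_T$ is a function of $(U,y_1,\dots,y_T)$. Lemma 3 and Theorem 2 give

$$d/16-\log2\le C(4Tr^4)^{1/3}.$$

This fails for $r^2=cd^{3/2}/\sqrt T$ with $c$ small. The assumption $T\ge d^3$ ensures $r\le1/4$. ∎

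**Proof of Theorem 6(b).** Let $\epsilon=T^{-1/5}/1000$, $x_1=-\eta$ and $u=1$. For $a\in[0,1/2]$, define

$$f_a(x)=\epsilon x-\tfrac12x_-^2-\tfrac12(x-a)_+^2 .$$

These functions are concave with 1-Lipschitz derivatives. They satisfy $f_a'(x_1)\ge\eta$, and their superlevel sets lie in $[-\eta,3/4]$. They are therefore admissible. Let $P_a$ be the law of the interaction with $f_a$.

Suppose that an algorithm achieves $R_T<\epsilon T/8$. Under $P_{1/2}$, with probability at least $3/4$, its run is monotone and some decision exceeds $3/8$. Call such a run *successful*. Since $f_{1/2}$ is strictly increasing up to $1/2$, the decisions of a successful run are nondecreasing until they first exceed $3/8$.

For $a\in[0,1/4]$, let $\sigma_a$ be the first round with $x_t>a+32\epsilon$. Let $V_a$ be the event that $\sigma_a\le T$ and $f_a(x_{\sigma_a})<f_a(x_{\sigma_a-1})$. By assumption, $P_a(V_a)\le1/4$.

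*A successful run belongs to $V_a$ for most $a$.* On such a run $\sigma_a\le T$, because $a+32\epsilon<3/8$. Suppose that $V_a$ fails, and write $p=x_{\sigma_a-1}$ and $q=x_{\sigma_a}$. If $p\ge a$, then

$$f_a(q)-f_a(p)=(q-p)\big(\epsilon-\tfrac12(p+q-2a)\big)<0,$$

which is a contradiction. Hence $p<a$, and $f_a(q)\ge f_a(p)$ gives $(q-a)^2\le2\epsilon(q-p)+p_-^2$. Since $q-a>32\epsilon$, this implies

$$0<q-a\le(q-p)/16+p_- .$$

In particular, $[p,q]\subseteq[-0.01,0.28]$. Different steps have disjoint interiors, and at most one has $p<0<q$. The set of $a$ for which $V_a$ fails thus has measure at most $0.29/16+0.01\le1/32$. For $a$ uniform on $[0,1/4]$, we conclude that

$$\mathbb E_a\big[P_{1/2}(V_a)-P_a(V_a)\big]\ge\tfrac34\cdot\tfrac78-\tfrac14>0.4. \tag{3}$$

*The learner cannot tell the instances apart in time.* The event $V_a$ is determined by the internal randomness and the observations before round $\min\{\sigma_a,T\}$. In those rounds, $f_a(x_t)$ and $f_{1/2}(x_t)$ differ only if $a<x_t\le a+32\epsilon$, and then by at most $512\epsilon^2$. For fixed $x_t$, this condition holds with probability at most $128\epsilon$ over $a$.

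By the chain rule, the relative entropy from the stopped law under $P_{1/2}$ to the stopped law under $P_a$, averaged over $a$, is at most

$$\tfrac12\,T(512\epsilon^2)^2\cdot128\epsilon=2^{24}T\epsilon^5<10^{-7}.$$

Pinsker's and Jensen's inequalities now contradict (3). Hence no algorithm achieves $R_T<T^{4/5}/8000$. ∎
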